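\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tl}{\tilde{\ell}}
\newcommand{\hh}{\tilde{h}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Online Max-Norm Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen, Xu and Li proposed an online algorithm for max-norm regularized matrix decomposition and showed that its iterates approach stationary points of the expected loss. Their proof follows the standard analysis of online matrix factorization, which passes through the empirical loss and relies on Donsker's theorem and quasi-martingale convergence. We give a short proof that uses none of these. The key observation is that the surrogate minimized by the algorithm already bounds the \emph{expected} loss from above, up to an average of orthogonal vectors in a finite-dimensional space. A variance computation and a telescoping sum then supply all the probability that is needed. Separately, we show by example that the conclusion is best possible in its generality: all limit points are stationary, but there can be more than one.
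\end{abstract}

\section{Introduction}

Low-rank matrix estimation is a basic task in machine learning, and the max-norm is one of the main convex proxies for the rank~\cite{SRJ}. Given a matrix $Z\in\R^{p\times n}$ whose columns are samples, one may separate a low-rank part $X$ from structured noise $E=(e_1,\dots,e_n)$ by solving
\begin{equation}\label{eq:mrmd}
\min_{X,E}\ \frac12\norm{Z-X-E}_F^2+\frac{\lambda_1}{2}\norm{X}_{\max}^2+\lambda_2\sum_{i=1}^n\hh(e_i).
\end{equation}
Typical choices of $\hh$ are the $\ell_1$ norm, the $\ell_2$ norm, the squared $\ell_2$ norm, and the constraint $e=0$.

Batch solvers for~\eqref{eq:mrmd} need memory that grows with $n$. Shen, Xu and Li~\cite{SXL} avoid this cost by maintaining a basis $L_t$ that is updated after each sample. Their main theorem states that $L_t$ is asymptotically stationary for the expected loss. The purpose of this paper is to give that theorem an elementary proof.

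\subsection{Contributions}

\textbf{1)} We prove the theorem from first principles (Section~\ref{sec:proof}). The argument in~\cite{SXL} establishes a uniform law of large numbers with a rate, and then the almost sure convergence of the surrogate value, the empirical loss and the expected loss in turn. It ends with a Lipschitz estimate for the gradient and a Taylor expansion of a limiting surrogate. We replace all of these steps by the inequality~\eqref{eq:key}, whose expectation telescopes. No probabilistic limit theorem is invoked, not even the law of large numbers or martingale convergence.

\textbf{2)} We settle how the word ``converges'' in the theorem must be read. Convergence to the set of stationary points always holds, whereas convergence to a single point can fail under the same assumptions (Proposition~\ref{prop:example}). This example plays no role in the proof of the theorem.

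\subsection{Related Works}

The proof scheme of~\cite{SXL} is due to Mairal, Bach, Ponce and Sapiro~\cite{MBPS}. Its most streamlined versions known to us are those of Mairal~\cite{Mairal} and of Razaviyayn, Sanjabi and Luo~\cite{RSL}. Both still compare the surrogate with the empirical loss and extract a limiting surrogate. They also take the iterates to be bounded and each one-sample surrogate to be strongly convex, and the latter fails here once the basis has two columns. Lyu, Needell and Balzano~\cite{LNB} treat Markovian data by summing expected increments, as we do, but they retain the empirical loss and its uniform convergence. Lyu~\cite{Lyu} obtains rates in that setting.

We keep three elementary ingredients of~\cite{MBPS}: the $O(1/t)$ bound on the steps, the recursion for the minimum of the surrogate, and the fact that a slowly varying sequence $a_t\ge0$ with $\sum_t a_t/t<\infty$ tends to zero. We also use Danskin's classical differentiation argument~\cite{Danskin}. All four are proved below.

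A second line of work views the coefficients of the surrogate as a stochastic approximation; see Capp\'e and Moulines~\cite{CM} for online EM, and~\cite{DFHW,Tran} for majorization-minimization. That the mean of a one-sample surrogate majorizes the expected loss is explicit in~\cite{DFHW}. The almost sure analysis in~\cite{CM} relies on smoothness assumptions and on general stochastic approximation theory. What we add is a direct use of this majorization, which needs neither. Our measure of stationarity is a variant of the Moreau envelope gap, in the spirit of Davis and Drusvyatskiy~\cite{DD}.

Finally, Mardani, Mateos and Giannakis~\cite{MMG} caution that the iterates of a related algorithm might not converge. Our example is inspired by the classical non-convergent gradient flows discussed in~\cite{AMA}.

\subsection{Roadmap}

Sections~\ref{sec:setup} and~\ref{sec:alg} recall the problem and the algorithm. Section~\ref{sec:theory} states the theorem and gives its entire proof. Section~\ref{sec:mc} covers matrix completion, and Section~\ref{sec:conclusion} concludes. The appendix contains only the example.

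\section{Problem Setup}\label{sec:setup}

\noindent\textbf{Notation.} We write $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product, which for matrices are the Frobenius ones. The largest row norm of $L$ is $\norm{L}_{2,\infty}\le\norm{L}$. A polynomial $q$ of degree at most two in the entries of $L\in\R^{p\times d}$ is identified with its vector of coefficients, and $\norm{q}$ is the norm of that vector.

\medskip
Writing $X=LR^\top$, with the rows of $R$ in the unit ball, leads from~\eqref{eq:mrmd} to the functions
\begin{equation}\label{eq:loss}
\tl(z,L,r,e)=\frac12\norm{z-Lr-e}^2+\lambda_2\hh(e),\qquad
\ell(z,L)=\min_{\norm{r}\le1,\ e\in\R^p}\tl(z,L,r,e).
\end{equation}
The \emph{expected loss} is $f(L)=\E_z[\ell(z,L)]$.

Throughout, $\lambda_1\ge0$ and $\lambda_2>0$. (For $\lambda_2=0$ every $r$ is optimal, which the uniqueness assumption below excludes.) The regularizer $\hh:\R^p\to[0,\infty]$ is lower semicontinuous, vanishes at $0$, and has bounded sublevel sets. This covers every norm and every example in~\cite{SXL}.

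\section{Algorithm}\label{sec:alg}

The algorithm of~\cite{SXL} starts from a fixed $L_0\in\R^{p\times d}$. On receiving $z_t$, it performs two updates.
\begin{enumerate}
\item \textbf{Coefficients and noise.} Let $(r_t,e_t)$ attain the minimum defining $\ell(z_t,L_{t-1})$, and put
\[
q_t(L)=\tl(z_t,L,r_t,e_t).
\]
\item \textbf{Basis.} Let $L_t$ minimize the \emph{surrogate}
\[
g_t(L)=\frac1t\sum_{i=1}^t q_i(L)+\frac{\lambda_1}{2t}\norm{L}_{2,\infty}^2 .
\]
\end{enumerate}
The second update needs only the matrices $A_t=\sum_{i\le t}r_ir_i^\top$ and $B_t=\sum_{i\le t}(z_i-e_i)r_i^\top$. Any ties are broken measurably, so that step $t$ is determined by $\cF_t=\sigma(z_1,\dots,z_t)$. By construction, $q_t$ is a nonnegative convex quadratic, and
\begin{equation}\label{eq:basic}
q_t\ge\ell(z_t,\cdot),\qquad q_t(L_{t-1})=\ell(z_t,L_{t-1}),\qquad (t+1)g_{t+1}=tg_t+q_{t+1}.
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

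\subsection{Assumptions}

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The samples are i.i.d., and their support $\cZ$ is compact. We set $\rho=\max_{z\in\cZ}\norm{z}$.
\item\label{A2} There are $\beta>0$ and $t_0\ge1$ such that $A_t\succeq\beta tI$ for all $t\ge t_0$.
\item\label{A3} The minimizer in~\eqref{eq:loss} is unique for all $z\in\cZ$ and $L\in\cL$, where $\cL$ is a closed set that contains $L_t$ for all large $t$.
\end{enumerate}
These are the assumptions of~\cite{SXL} with their ranges made explicit. Some restriction is necessary, because $A_t$ is singular for $t<d$ and uniqueness fails at $L=0$. As \ref{A2} and \ref{A3} concern a random run, we allow $\beta$, $t_0$ and $\cL$ to depend on the run.

\subsection{Main Results}

\begin{theorem}[Convergence to stationary points of the expected loss]\label{thm:main}
Assume \ref{A1}. On almost every run that satisfies \ref{A2} and \ref{A3}, the sequence $\{L_t\}$ is bounded, and at each of its limit points $f$ is differentiable with gradient zero. Moreover,
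\[
\operatorname{dist}\bigl(L_t,\{L:\nabla f(L)=0\}\bigr)\to0\qquad\text{and}\qquad\nabla f(L_t)\to0 .
\]
\end{theorem}

\begin{remark}
In~\cite{SXL} the conclusion is worded as convergence to a stationary point. The proof there passes to a convergent subsequence and shows that its limit is stationary, which is the assertion of Theorem~\ref{thm:main}. This is also the sense of convergence in~\cite{MBPS,Mairal,RSL}. The stronger reading, that the whole sequence has a limit, is false in general by the next proposition, which is proved in Appendix~\ref{app}.
\end{remark}

\begin{proposition}[The limit point need not be unique]\label{prop:example}
There is an instance with $p=3$, $d=1$, $\lambda_1,\lambda_2>0$ and a strongly convex $C^2$ regularizer $\hh$ in which \ref{A1}--\ref{A3} hold almost surely, but with probability at least $1/2$ the sequence $\{L_t\}$ has no limit.
\end{proposition}

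\subsection{Proof of the Main Theorem}\label{sec:proof}

We measure the failure of stationarity by
\[
\psi(L)=\sup_{\norm{V}\le1}\bigl\{f(L+V)-f(L)-\norm{V}^2\bigr\}\ \ge\ 0,
\]
and show that $\psi(L_t)$ is paid for by the decrease of $u_t=g_t(L_t)$.

Fix deterministic $\beta>0$ and $t_0$. For $t\ge t_0$, let $\chi_t$ be the indicator that $A_s\succeq\beta sI$ for all $t_0\le s\le t$. It is $\cF_t$-measurable and nonincreasing in $t$. By taking a countable union over $t_0$ and rational $\beta$, it suffices to treat the runs on which every $\chi_t$ equals $1$. The letter $C$ denotes deterministic constants that do not depend on $t$.

\medskip
\noindent\textbf{Stage I.} We begin with deterministic bounds. Comparison with $(0,0)$ shows that any minimizer $(r,e)$ in~\eqref{eq:loss}, for $z\in\cZ$ and any $L$, satisfies
\begin{equation}\label{eq:bounds}
\norm{z-Lr-e}\le\rho,\qquad\lambda_2\hh(e)\le\rho^2/2,\qquad\text{and hence}\quad\norm{e}\le C.
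\end{equation}
Thus $\norm{q_t}\le C$ and $0\le u_t\le g_t(0)\le C$. Expanding the square gives, for any $(r,e)$,
\begin{equation}\label{eq:expand}
\tl(z,L+V,r,e)=\tl(z,L,r,e)+\ip{(Lr+e-z)r^\top}{V}+\tfrac12\norm{Vr}^2 .
\end{equation}
Applying this to a minimizer at $L$, and then exchanging $L$ and $L+V$, we get
\begin{equation}\label{eq:lip}
|\ell(z,L+V)-\ell(z,L)|\le\rho\norm{V}+\tfrac12\norm{V}^2 .
\end{equation}
The same bound holds for $f$, and twice this bound holds for $\psi$.

\begin{proposition}[Bounded iterates and small steps]\label{prop:steps}
If $\chi_t=1$, then $\norm{L_t}\le C$ and $\norm{L_{t+1}-L_t}\le2\rho/(\beta t)$.
\end{proposition}

\begin{proof}
The surrogate is $\beta$-strongly convex, so $g_t(L)-u_t\ge\frac\beta2\norm{L-L_t}^2$ for all $L$. Taking $L=0$ gives the first claim. Taking $L=L_{t+1}$, which minimizes $tg_t+q_{t+1}$, gives
\[
\tfrac{\beta t}{2}\norm{L_{t+1}-L_t}^2\le t\bigl(g_t(L_{t+1})-g_t(L_t)\bigr)\le q_{t+1}(L_t)-q_{t+1}(L_{t+1})\le\rho\norm{L_{t+1}-L_t},
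\]
where the last step uses \eqref{eq:bounds} and \eqref{eq:expand}.
\end{proof}

\noindent\textbf{Stage II.} Next we compare the surrogate directly with the expected loss.

\begin{proposition}[The surrogate nearly majorizes the expected loss]\label{prop:major}
There are random polynomials $N_t$ of degree at most two such that $f\le g_t+N_t$ everywhere and $\E\norm{N_t}\le C/\sqrt t$.
\end{proposition}

\begin{proof}
Let $\bar q_i=\E[q_i\mid\cF_{i-1}]$ be obtained by integrating the coefficients of $q_i$ over $z_i$, with the past held fixed. Since $q_i\ge\ell(z_i,\cdot)$, we have $\bar q_i\ge f$ everywhere. Hence $N_t=\frac1t\sum_{i\le t}(\bar q_i-q_i)$ satisfies $g_t+N_t\ge\frac1t\sum_{i\le t}\bar q_i\ge f$. The vectors $\bar q_i-q_i$ are bounded and have mean zero given the past. They are therefore orthogonal in $L^2$, and $\E\norm{N_t}^2\le C/t$.
\end{proof}

\noindent\textbf{Stage III.} This comparison yields a telescoping sum.

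\begin{proposition}[Summability]\label{prop:sum}
Almost surely, $\sum_{t\ge t_0}\chi_t\psi(L_t)/(t+1)<\infty$.
\end{proposition}

\begin{proof}
Suppose that $\chi_t=1$ and $\norm{V}\le1$. The penalty term of $g_t$ is at most $C/t$ at $L_t\pm V$, so \eqref{eq:expand} gives
\[
g_t(L_t+V)+g_t(L_t-V)\le2u_t+\norm{V}^2+C/t .
\]
Since $g_t(L_t-V)\ge u_t$, we get $g_t(L_t+V)-\norm{V}^2\le u_t+C/t$. Now apply Proposition~\ref{prop:major} at the bounded point $L_t+V$ and take the supremum over $V$:
\begin{equation}\label{eq:key}
f(L_t)+\psi(L_t)\le u_t+C\bigl(\norm{N_t}+1/t\bigr).
\end{equation}
By~\eqref{eq:basic}, $(t+1)u_{t+1}\le(t+1)g_{t+1}(L_t)=tu_t+\ell(z_{t+1},L_t)$. Therefore, when $\chi_t=1$,
\[
\E[u_{t+1}\mid\cF_t]\le u_t+\frac{f(L_t)-u_t}{t+1}\le u_t-\frac{\psi(L_t)}{t+1}+\frac{C(\norm{N_t}+1/t)}{t+1}.
\]
Multiply by $\chi_t$, use $\chi_{t+1}u_{t+1}\le\chi_tu_{t+1}$, and take expectations:
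\[
\frac{\E[\chi_t\psi(L_t)]}{t+1}\le\E[\chi_tu_t]-\E[\chi_{t+1}u_{t+1}]+Ct^{-3/2}.
\]
Summing over $t$ shows that the nonnegative series in the statement has finite expectation.
\end{proof}

\noindent\textbf{Final Stage.} Uniqueness enters only now, to make $f$ differentiable.

\begin{lemma}[Gradient of the expected loss]\label{lem:grad}
If $\cL$ is as in \ref{A3}, then $f$ is differentiable at each point of $\cL$, and $\nabla f$ is continuous on $\cL$.
\end{lemma}

\begin{proof}
Fix $z\in\cZ$ and $L\in\cL$. Let $(r,e)$ be the minimizer at $L$, and let $(r_V,e_V)$ be any minimizer at $L+V$. These pairs are bounded. By lower semicontinuity and~\eqref{eq:lip}, their cluster points as $V\to0$ are minimizers at $L$, so $(r_V,e_V)\to(r,e)$. Applying~\eqref{eq:expand} to both pairs,
\[
\ip{(Lr_V+e_V-z)r_V^\top}{V}\le\ell(z,L+V)-\ell(z,L)\le\ip{(Lr+e-z)r^\top}{V}+\tfrac12\norm{V}^2 .
\]
Hence $\ell(z,\cdot)$ has gradient $(Lr+e-z)r^\top$ at $L$. This gradient is bounded by $\rho$ and is continuous on $\cL$. By~\eqref{eq:lip} and dominated convergence, both conclusions pass to $f$.
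\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a run on which every $\chi_t$ equals $1$ and the series in Proposition~\ref{prop:sum} converges. Put $a_t=\psi(L_t)$, so that $\sum_t a_t/t<\infty$. By Proposition~\ref{prop:steps} and~\eqref{eq:lip}, the iterates are bounded and $|a_{t+1}-a_t|\le C/t$. Consequently
\[
|a_{t+1}^2-a_t^2|\le2Ca_t/t+C^2/t^2
\]
is summable, and $a_t$ converges. Its limit is $0$ because $\sum_t1/t=\infty$.

Let $L_*$ be a limit point of $\{L_t\}$. Since $\psi$ is continuous, $\psi(L_*)=0$. In other words, $V\mapsto f(L_*+V)-\norm{V}^2$ has a local maximum at $0$. As $L_*\in\cL$, Lemma~\ref{lem:grad} gives $\nabla f(L_*)=0$. The two limits in the theorem follow from the boundedness of $\{L_t\}$ and the continuity of $\nabla f$ on $\cL$.
\end{proof}

\section{Connection to Matrix Completion}\label{sec:mc}

For matrix completion, \cite{SXL} replaces $\lambda_2\hh(e)$ by $\sum_jm_j|e_j|$, where $m_j=c$ on observed entries and $m_j=1/c$ elsewhere, for a fixed $c>0$. Suppose that the pairs $(z_t,m_t)$ are i.i.d.\ with compact support, and regard each pair as one sample. The penalty does not involve $L$, and \eqref{eq:bounds} now gives $\norm{e}\le\max(c,1/c)\rho^2/2$. The proof of Theorem~\ref{thm:main} therefore applies without further change.

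\section{Conclusion}\label{sec:conclusion}

The convergence of online max-norm regularization rests on two facts: the surrogate nearly majorizes the expected loss, and its minimizer moves slowly. Because the one-sample surrogates lie in a finite-dimensional space, the first fact costs only a variance computation. The resulting guarantee cannot be upgraded to convergence of the iterates for general convex regularizers. We do not decide whether such an upgrade is possible for a particular regularizer such as the $\ell_1$ norm.

\appendix
\section{Proof Details for Proposition~\ref{prop:example}}\label{app}

The plan is to build an expected loss whose gradient curves oscillate forever, and then to show that the algorithm follows one of them.

Let $z$ be uniform on the standard basis $b_1,b_2,b_3$ of $\R^3$. Take $L_0=(2,2,2)^\top$, $\lambda_2=1$ and $\lambda_1=\kappa$, where $\kappa>0$ is small. All constants below, including those in $O(\cdot)$, are independent of $\kappa$ and $t$.

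Let $(x,y)$ be stereographic coordinates of the direction $L/\norm{L}$. We scale and translate them so that $L_0$ has coordinates $(1,0)$ and the cone $K=\{L\ne0:|x|,|y|\le4\}$ satisfies
\[
\ip{b_j}{L}\ge\norm{L}/2\qquad(L\in K,\ j=1,2,3).
\]
Functions of $(x,y)$ are viewed as functions of $L$ that are homogeneous of degree zero. By conformality, $\nabla x$ and $\nabla y$ are orthogonal and have the same nonzero length.

\medskip
\noindent\textbf{Step 1: the landscape.} For $x>0$, set $\gamma(x)=\sin\log x$ and $\Theta=y-\gamma(x)$. Let $P(x,y)$ be the position at time $y$ of the solution of $\dot s=\gamma'(s)$ started at $x$. Solutions are trapped between consecutive zeros $\exp(\pi/2+k\pi)$ of $\gamma'$. Hence $P$ is smooth on $\{x>0\}$, with $0<P\le\exp(\pi)x$ and $P_x>0$. Differentiating $P(x,y+a)=P(P(x,a),y)$ at $a=0$ gives $P_y=\gamma'(x)P_x$.

Each function $(P-1/k)_+^3$ vanishes for small $x$, so it extends by zero to a $C^2$ function on the plane. Choose $c_k>0$ so that $\sum_{k\ge1}c_k(P-1/k)_+^3$ converges in $C^2([-4,4]^2)$. Multiply the sum by a smooth cutoff that is supported in $(-4,4)^2$ and equals $1$ near $[-3,3]^2$. Call the result $F$, and set $F=0$ outside $K$.

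For $0<x\le3$ and $|y|\le3$ we have $F_y=\gamma'F_x$ and $0<F_x\le Cx$, the upper bound because $F_x(0,y)=0$. In this region, for $2\le\norm{L}\le4$, it follows that
\begin{equation}\label{eq:land}
\ip{\nabla\Theta}{\nabla F}=0,\qquad0<\ip{\nabla\log x}{\nabla F}\le C .
\end{equation}

\medskip
\noindent\textbf{Step 2: the regularizer.} Let $\Phi(v)=\zeta(\norm{v})F(v)$, where $\zeta$ is smooth, compactly supported in $(0,\infty)$, and equal to $1$ on $[1/4,2]$. Multiplying $F$ by a small positive constant, we may assume $-I/2\preceq\nabla^2\Phi\preceq I/2$. With $^*$ denoting convex conjugation, define
\[
H(v)=\kappa\bigl(\tfrac12\norm{v}^2+\Phi(b_1-v)\bigr),\qquad\hh=\bigl(H^*-\tfrac12\norm{\cdot}^2\bigr)^* .
\]
The Hessian of $H$ lies between $\kappa I/2$ and $3\kappa I/2$. Since $b_1\notin K$, both $H$ and $\nabla H$ vanish at $0$. So for $\kappa<2/3$, the function $\hh$ is $C^2$ and strongly convex, with minimum $\hh(0)=0$. Conjugates add under infimal convolution, whence $\min_e\{\frac12\norm{v-e}^2+\hh(e)\}=H(v)$. The unique minimizer satisfies $v-e=\nabla H(v)$.

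For $\norm{L}>1$, put $r=\ip{z}{L}/\norm{L}^2\in(-1,1)$ and $w=\nabla H(z-rL)$. If $z\ne b_1$, then $\ip{z}{b_1-z+rL}\le0$, so $b_1-z+rL\notin K$. If $z=b_1$ and $rL\in K$, then $1/2\le\norm{rL}\le1$, so $\Phi=F$ near $rL$. Thus
\begin{equation}\label{eq:w}
w=\kappa(z-rL)-\kappa\,\mathbf 1\{z=b_1,\ rL\in K\}\,\nabla F(rL).
\end{equation}
In particular $\norm{w}\le C\kappa$, and $w\perp L$ by the homogeneity of $F$. As $H$ is strictly convex, $r$ is the unique optimal coefficient in~\eqref{eq:loss}, and $w=z-rL-e$ is the residual. Averaging over $z$, we find for $L\in K$ with $\norm{L}>1$ that
\begin{equation}\label{eq:mean}
f(L)=\tfrac\kappa3\bigl(1+F(L)\bigr),\qquad\E_z[rw]=-\tfrac\kappa3\nabla F(L).
\end{equation}

\medskip
\noindent\textbf{Step 3: the assumptions.} Here $A_t$ is a scalar, and $A_t\ge A_1=1/36$. Let $M_t=B_t/A_t$, so that $M_1=L_0+O(\kappa)$. Every subgradient of $\frac12\norm{L}_{2,\infty}^2=\max_j\frac12\ip{b_j}{L}^2$ has the form $QL$, where $Q$ is diagonal with entries in $[0,1]$. Write $r,w$ for the coefficient and residual at step $t+1$. The optimality of $L_t$ and the definition of $B_t$ give
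\begin{equation}\label{eq:M}
M_t-L_t=\frac{\kappa Q_tL_t}{A_t},\qquad\Delta_t:=M_{t+1}-M_t=\frac{rw+r^2(L_t-M_t)}{A_{t+1}} .
\end{equation}

Suppose that $3\le\norm{M_t}\le4$. Then $\norm{L_t}\le4$ and $\norm{M_t-L_t}\le4\kappa/A_t$, so $\norm{L_t}\ge2$. We also have $|\ip{Q_tL_t}{w}|\le C|r|$. Indeed, $|\ip{Q_tL_t}{z}|\le|r|\norm{L_t}^2$, and the last term of~\eqref{eq:w} is present only when $|r|\ge1/8$. Since $w\perp L_t$, it follows that $|\ip{M_t}{w}|\le C\kappa|r|/A_t$. Together with $\norm{\Delta_t}\le C\kappa|r|/A_{t+1}$, this yields
\[
\bigl|\norm{M_{t+1}}^2-\norm{M_t}^2\bigr|\le\frac{C\kappa r^2}{A_tA_{t+1}}=C\kappa\Bigl(\frac1{A_t}-\frac1{A_{t+1}}\Bigr).
\]
By induction, $\norm{M_t}^2=12+O(\kappa)$ and $2\le\norm{L_t}\le4$ for all $t$. So \ref{A3} holds on every run. Moreover, $\E[r_{t+1}^2\mid\cF_t]=1/(3\norm{L_t}^2)\ge1/48$. The strong law for bounded martingale differences gives $\liminf A_t/t\ge1/48$, so \ref{A2} holds almost surely.

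\medskip
\noindent\textbf{Step 4: oscillation.} Let $\tau$ be the first time $t\ge1$ at which one of the conditions
\begin{equation}\label{eq:good}
M_t\in K,\qquad\tfrac12t^{-1/8}\le x(M_t)\le2,\qquad|\Theta(M_t)|\le1
\end{equation}
fails. Both $\log x(M_1)$ and $\Theta(M_1)$ are $O(\kappa)$, so $\tau>1$.

Let $t<\tau$. Since $\norm{L_s-M_s}=O(\kappa)$, the points $L_0,\dots,L_t$ lie in $K$. Hence $r_1,\dots,r_t\ge1/8$ and $A_t\ge t/64$. By \eqref{eq:mean} and \eqref{eq:M},
\[
\Delta_t=O(\kappa/t),\qquad\E[\Delta_t\mid\cF_t]=-\frac{\kappa}{3A_t}\nabla F(M_t)+O(\kappa/t^2).
\]
The segment from $M_t$ to $M_{t+1}$ therefore lies in $K\cap\{x\ge t^{-1/8}/4\}$. On it, each $\phi\in\{\log x,\Theta\}$ has gradient $O(t^{1/8})$ and Hessian $O(t^{1/4})$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\phi(M_{t+1})-\phi(M_t)=-\frac{\kappa}{3A_t}\ip{\nabla\phi}{\nabla F}(M_t)+\xi^\phi_t+O(\kappa t^{-7/4}),
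\end{equation}
where $\xi^\phi_t=\ip{\nabla\phi(M_t)}{\Delta_t-\E[\Delta_t\mid\cF_t]}=O(\kappa t^{-7/8})$. Set $\xi^\phi_t=0$ for $t\ge\tau$.

The two martingales $\sum_t\xi^\phi_t$ have total variance $O(\kappa^2)$, so they converge almost surely. For small $\kappa$, Doob's maximal inequality shows that both stay in $[-1/10,1/10]$ with probability at least $1/2$. On that event, \eqref{eq:land} and \eqref{eq:taylor} give, for all finite $t\le\tau$,
\[
|\Theta(M_t)|\le\tfrac1{10}+C\kappa,\qquad-\tfrac1{10}-C\kappa(1+\log t)\le\log x(M_t)\le\tfrac1{10}+C\kappa .
\]
For small $\kappa$, the conditions~\eqref{eq:good} would then still hold at time $\tau$, so $\tau=\infty$. By~\eqref{eq:taylor} again, $\Theta(M_t)$ converges and the increments of $\log x(M_t)$ tend to zero.

Suppose that $L_t\to L_*$ on such a run, so that also $M_t\to L_*$. Outside a null set, Theorem~\ref{thm:main} and~\eqref{eq:mean} give $\nabla F(L_*)=0$, and \eqref{eq:land} forces $x(L_*)=0$. Thus $\log x(M_t)$ tends to $-\infty$ with vanishing increments, and its sine has both $1$ and $-1$ as limit points. But this sine equals $y(M_t)-\Theta(M_t)$, which converges. This contradiction proves the proposition. \qed

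\end{document}
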